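# Regularizing the Min-Norm Solver: A Sharp Threshold and Tight Dynamic Regret for Euclidean Online Mirror Multiple Descent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Mirror Multiple Descent (OMMD) combines the gradients of several objectives with a min-norm solver, which pays $\alpha$ times the $L_1$ distance by which its weights move. This paper determines how the worst-case multi-objective dynamic regret depends on $\alpha$, for Euclidean updates with a constant step size and positive initial weights. For Lipschitz convex losses there is an explicit threshold. At or above it, the weights have bounded total movement and tuned OMMD attains the known rate. Below it, the worst-case regret is linear for every step size, even when the losses never change. In particular, the classical min-norm method with exact subgradients can stay away from the Pareto set of two nonsmooth strongly convex functions on $\mathbb R^4$, however small its steps are. For smooth convex losses whose gradient steps remain feasible, with horizon $T$ and variability budget $1\le V\le T$, the worst-case regret at the best step size is, in normalized units,
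$$\Theta\big(\sqrt{VT}+\min\{T\sqrt\alpha,\ V^{1/3}T^{2/3},\ V/\alpha^2\}\big).$$
In this setting regularization never improves the order of the regret, and intermediate values of $\alpha$ can make it polynomially worse.

## 1 INTRODUCTION

Many learning systems are trained on several conflicting objectives. A standard tool is the Multiple Gradient Descent Algorithm (MGDA), which steps along the shortest convex combination of the gradients (Fliege and Svaiter, 2000; Désidéri, 2012). It is also applied to nonsmooth models, with one subgradient per objective (Sener and Koltun, 2018).

The paper *Multi-Objective Online Learning* (Anonymous, 2022) brings this method online. Its algorithm OMMD-I uses the plain min-norm solver, and OMMD-II adds the penalty $\alpha\|\lambda-\lambda_{t-1}\|_1$ on the weights. OMMD-II is shown to have dynamic regret $O(V_T^{1/3}T^{2/3})$, where $V_T$ is the temporal variability, and a comparison of upper bounds suggests that it is the better variant. However, the prescribed $\alpha$ is so large that the weights never move (Section 3.2). This leaves a basic question: *what is the regret when $\alpha$ is small enough for the solver to act?*

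Existing results do not answer it. Jiang et al. (2023) show that the plain solver can have linear static regret on changing losses, and Zhou et al. (2022) show that it can fail with stochastic gradients. For fixed smooth convex objectives, Fliege et al. (2019) prove an $O(1/t)$ rate. Hu et al. (2026) extend this rate to rules that decrease every objective at every step, which the regularized solver need not do. For nonsmooth convex objectives, Attouch et al. (2015) prove convergence of a flow that uses entire subdifferentials. Shafiei et al. (2022) treat changing objectives with fixed weights.

In this paper, we answer the question for Euclidean OMMD. We first show that neither noise nor a changing environment is needed for the min-norm method to fail. We then find the exact value of $\alpha$ at which the failure stops. With uniform initial weights, it is the value at which the algorithm becomes identical to linear scalarization. The examples embed a relay oscillator, a classical object in control theory (Åström, 1995), into convex losses.

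We next consider smooth losses with inactive constraints. There we prove matching upper and lower bounds for every $\alpha$, and the resulting rate is not monotone in $\alpha$. The upper bound uses an energy that pays for the movement of the weights and is stable under changes of the losses. The lower bound uses the memory of the solver: a perturbation lasting one round can reset the weights for many rounds.

In summary, the penalty secures sublinear worst-case regret for Lipschitz losses only by nearly freezing the weights. For smooth losses with inactive constraints, it gives no gain in the worst-case rate.

## 2 PRELIMINARIES

This section fixes the setting of Anonymous (2022). Unmarked norms are Euclidean, and $S_m$ is the probability simplex in $\mathbb R^m$, where $m\ge2$.

### 2.1 MULTI-OBJECTIVE ONLINE CONVEX OPTIMIZATION

At round $t$ the learner picks $x_t$ in a convex compact set $\mathcal X\subset\mathbb R^n$. The adversary picks $F_t=(f_t^1,\dots,f_t^m)$, with each $f_t^i:\mathbb R^n\to\mathbb R$ convex. The Pareto suboptimality gap (Turgay et al., 2018) and the dynamic regret are
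$$\Delta_t(x)=\max_{x'\in\mathcal X}\min_i\big(f_t^i(x)-f_t^i(x')\big),\qquad R_{\rm MOD}(T)=\sum_{t=1}^T\Delta_t(x_t).$$
Restricting $x'$ to the Pareto set does not change the maximum. For every $\lambda\in S_m$,
$$\Delta_t(x)\le\lambda^\top F_t(x)-\min_{\mathcal X}\lambda^\top F_t.\tag{1}$$

Let $v_t=\max_i\sup_{\mathcal X}|f^i_{t+1}-f^i_t|$, with $F_{T+1}=F_T$. The losses have *variability at most $V$* if $\sum_tv_t\le V$. The quantity $V_T$ takes the maximum over $i$ outside the sum, so the two notions differ by at most a factor $m$. For an interval $I$ of rounds, $V(I)$ is the sum of $v_t$ over $t$ with $t,t+1\in I$.

### 2.2 ONLINE MIRROR MULTIPLE DESCENT

An oracle returns subgradients $g_t^i\in\partial f_t^i(x_t)$, which form the columns of $J_t$. Given $\alpha\ge0$ and $\eta>0$, Euclidean OMMD computes
$$\lambda_t\in\arg\min_{\lambda\in S_m}\|J_t\lambda\|^2+\alpha\|\lambda-\lambda_{t-1}\|_1,\qquad d_t=J_t\lambda_t,\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\eta d_t).\tag{2}$$
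The case $\alpha=0$ is OMMD-I, which is MGDA when the loss is fixed and there is no projection. We write $r_t=\|d_t\|$ and $\varphi_t=\lambda_t^\top F_t$.

The initial weights are positive and ordered as $0<\lambda_0^1\le\dots\le\lambda_0^m$. The *worst-case regret* is the supremum over the dimension, $\mathcal X$, $x_1$, the losses and the oracle, under the stated assumptions. All results hold however ties in (2) are broken.

## 3 LIPSCHITZ LOSSES

We first give an example for the plain solver, and then treat every $\alpha$.

### 3.1 A FIXED LOSS ON WHICH THE MIN-NORM METHOD FAILS

Write $x=(y,z)\in\mathbb R^3\times\mathbb R$ and $\chi(y)=5y_{(2)}-8y_{(1)}$. For $\delta>0$ define
$$f^{1,2}(y,z)=\frac\delta2\Big(\sum_{k=1}^3k\,(y_{(k)}\mp1)^2+z^2\Big)+\max\{z,\,-z,\,\pm\delta^2\chi(y)\},\tag{3}$$
where $f^1$ takes the upper signs. Each function is strongly convex and is the maximum of three quadratics.

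**Theorem 1.** *There is $c>0$ such that the following holds for all small $\delta$. Run MGDA on (3) from $(0,\frac15,\frac37,0)$, with any step sizes $0<\eta_t\le\delta^3$ and any oracle that returns the gradient of an active quadratic. Then every iterate $x_t$ lies in $(-1,1)^4$, and some point of this cube is better than $x_t$ by $c\delta$ in both objectives.*

**Remark.** The coordinate $z$ stays near a kink. The objective in which the kink is active has a long subgradient, so the solver almost ignores it. The sign of $\chi(y)$ decides which objective this is, and the resulting feedback drives $y$ around a closed curve.

### 3.2 THE THRESHOLD

**Assumption 1 (Lipschitz continuity).** The diameter of $\mathcal X$ is at most 1, and all subgradients at points of $\mathcal X$ have norm at most 1.

For a general subgradient bound $G$, replace $\alpha$ by $\alpha/G^2$ below. Define
$$\psi(p)=\max_{0\le\beta\le2}\beta(1-\beta p)=\begin{cases}2-4p,&p\le1/4,\\ 1/(4p),&p\ge1/4,\end{cases}\qquad \alpha^*=\psi\Big(\frac{\lambda_0^1+\lambda_0^2}2\Big).$$

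**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) If $\alpha\ge\alpha^*$, then $\sum_t\|\lambda_t-\lambda_{t-1}\|_1\le\lambda_0^2-\lambda_0^1$. For variability at most $V$, the step size $\eta=((1+V)/T)^{1/3}$ gives $R_{\rm MOD}(T)=O((1+V)^{1/3}T^{2/3})$.*

*(b) If $\alpha<\alpha^*$, there are $c,\eta_0>0$ and an instance in $\mathbb R^4$ with a fixed loss, depending only on $\alpha$ and $\lambda_0$, such that $\Delta_t(x_t)\ge c$ for all $t$ and all $\eta\le\eta_0$. The instance can be chosen so that the projection never acts, or alternatively so that the gradients are Lipschitz. Moreover, for every $\eta>0$ the worst-case regret at variability zero is at least $cT$.*

Uniform weights give an immediate dichotomy.

**Corollary 1.** *Let $\lambda_0$ be uniform, so that $\alpha^*=m/4$ for $m\le4$ and $\alpha^*=2-4/m$ for $m\ge4$. Under Assumption 1, either OMMD coincides with uniform linear scalarization on every instance, or its worst-case regret on fixed losses is linear for every step size.*

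**Remark.** Anonymous (2022) takes $\alpha=8FG^2T^2/V_T$, where $F$ bounds the losses. The actual variability is at most $2FT$, so this gives $\alpha\ge4G^2T$. By Lemma 3(c), the weights cannot move when $\alpha>2G^2$. The bound in that paper is therefore consistent with Theorem 2.

## 4 SMOOTH LOSSES

Theorem 2(b) shows that either a kink or an active constraint can cause failure. We now exclude both.

**Assumption 2 (Smoothness and feasible steps).** The diameter of $\mathcal X$ is at most 1. Each $\nabla f_t^i$ is 1-Lipschitz on $\mathbb R^n$, and $x-\nabla f_t^i(x)\in\mathcal X$ for all $x\in\mathcal X$.

This implies Assumption 1, and the projection never acts when $\eta\le1$. For $\eta=1/4$, define the energy
$$E_t=8\big(\varphi_t(x_t)-\varphi_t(x_{t+1})\big)-r_t^2 .$$

**Lemma 1.** *Under Assumption 2 with $\eta=1/4$, we have $\frac34r_t^2\le E_t\le r_t^2$. If $E_t+16v_t\le3\alpha$, then*
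$$E_{t+1}+\tfrac\alpha2\|\lambda_{t+1}-\lambda_t\|_1\le E_t+16v_t.$$

A change of size $v_t$ in the losses can change gradients by order $\sqrt{v_t}$. The energy is built from function values, so its error is only of order $v_t$. This yields a settling time that does not depend on $\alpha$.

**Lemma 2.** *Under Assumption 2 with $\eta=1/4$, let $0<\varepsilon\le\min\{1,\sqrt\alpha\}$ and $V(I)\le\varepsilon^2/256$. Then $r_t\le\varepsilon$ in all but the first $C/\varepsilon$ rounds of $I$, where $C$ is an absolute constant.*

**Theorem 3.** *Under Assumption 2, let $\alpha\ge0$ and $1\le V\le T$, and put*
$$\mathcal R=\sqrt{VT}+\min\{T\sqrt\alpha,\ V^{1/3}T^{2/3},\ V/\alpha^2\},$$
*where the minimum is zero for $\alpha=0$. For variability at most $V$, OMMD with $\eta=1/4$ has regret $O(\mathcal R)$, with an absolute constant. For every $\eta>0$ its worst-case regret is $\Omega(\mathcal R)$, already in dimension at most three, with a constant depending only on $\lambda_0$.*

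**Remark.** With $v=V/T$, the regimes are as follows.

| Range of $\alpha$ | $[0,v]$ | $[v,v^{2/3}]$ | $[v^{2/3},v^{1/3}]$ | $[v^{1/3},v^{1/4}]$ | $[v^{1/4},\infty)$ |
|---|---|---|---|---|---|
| Regret | $\sqrt{VT}$ | $T\sqrt\alpha$ | $V^{1/3}T^{2/3}$ | $V/\alpha^2$ | $\sqrt{VT}$ |

Thus OMMD-I has the best order in the family under Assumption 2. The analysis also gives an offline guarantee.

**Corollary 2.** *Under Assumption 2 with a fixed loss and $\eta=1/4$, we have $\Delta_t(x_t)\le r_t=O(1/t)$, uniformly in $\alpha$, $m$ and $\lambda_0$.*

## 5 CONCLUSIONS

We have found the exact regularization threshold of Euclidean OMMD for Lipschitz losses, and its regret up to constants for smooth losses with feasible gradient steps. Other mirror maps, and other penalties on the weights such as the KL divergence, remain open.

## 6 ETHICS STATEMENT

This work is theoretical and uses no data.

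## 7 REPRODUCIBILITY STATEMENT

All proofs are in the appendix. No claim depends on an experiment.

# APPENDIX

Appendix A records two properties of the algorithm. Appendix B analyzes the relay oscillator. Appendix C proves the results of the main text.

## A MORE DETAILS OF THE ALGORITHM

**Lemma 3.** *The solver in (2) has the following properties.*

*(a) $\langle J_t\lambda,d_t\rangle\ge r_t^2-\frac\alpha2\|\lambda-\lambda_t\|_1$ for all $\lambda\in S_m$.*

*(b) $\langle J_t(\lambda_t-\lambda_{t-1}),d_t\rangle\le-\frac\alpha2\|\lambda_t-\lambda_{t-1}\|_1$.*

*(c) If weight $i$ decreases and weight $j$ increases at round $t$, then $\langle g_t^i-g_t^j,d_t\rangle\ge\alpha$.*

*Proof.* The optimality condition says that, for all $\lambda\in S_m$,
$$2\langle J_t(\lambda-\lambda_t),d_t\rangle+\alpha\|\lambda-\lambda_{t-1}\|_1-\alpha\|\lambda_t-\lambda_{t-1}\|_1\ge0.$$
The triangle inequality gives (a), and $\lambda=\lambda_{t-1}$ gives (b). Moving a small amount of weight back from $j$ to $i$ gives (c). ∎

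The next bound is the usual block argument (Zinkevich, 2003; Besbes et al., 2015). Let $\Lambda(I)$ be the sum of $\|\lambda_{t+1}-\lambda_t\|_1$ over $t,t+1\in I$.

**Lemma 4.** *Under Assumption 1, every interval $I$ satisfies*
$$\sum_{t\in I}\Delta_t(x_t)\le\frac1{2\eta}+\frac\eta2\sum_{t\in I}r_t^2+|I|\big(2V(I)+\Lambda(I)\big).$$

*Proof.* Let $s$ be the first round of $I$, and let $x^*$ minimize $\varphi_s$ on $\mathcal X$. Then
$$\varphi_t(x_t)-\varphi_t(x^*)\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}+\frac\eta2r_t^2.$$
Also, $\varphi_t(x^*)-\min_{\mathcal X}\varphi_t$ is at most the oscillation of $\varphi_t-\varphi_s$ on $\mathcal X$. Each $f_t^i$ has oscillation at most 1, so this is at most $2V(I)+\Lambda(I)$. Sum over $I$ and use (1). ∎

## B A RELAY OSCILLATOR

Let $H=\mathrm{diag}(1,2,3)$ and $\mathbf 1=(1,1,1)$.

**Lemma 5.** *There are absolute constants $\omega,\rho>0$ with the following property. Consider a finite or infinite sequence with $y_1=(0,\frac15,\frac37)$ and*
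$$y_{t+1}=y_t+h_t\big(H(u_t\mathbf 1-y_t)+e_t\big),\qquad 0<h_t\le\omega,\quad\|e_t\|\le\omega,\quad|u_t|\le1.$$
*Suppose that $u_t=\operatorname{sign}\chi(y_t)$ whenever $|\chi(y_t)|\ge\omega$. Then every $y_t$ lies in $(-1,1)^3$, at distance at least $\rho$ from the line $\mathbb R\mathbf 1$.*

*Proof.* **The ideal flow.** Under $\dot y=H(\mathbf 1-y)$, the quantity $1-y_{(k)}$ is multiplied by $\xi^k$ in time $\log(1/\xi)$. Parametrize the plane $\chi=0$ by $P(s,q)=(s,8s/5,q)$. The solution starting at $-P(s,q)$ has
$$\chi=(1-\xi)\big((5+8s)\xi-3\big).\tag{4}$$
For $s$ near $1/2$, this is positive until $\xi=3/(5+8s)$. At that moment the solution is at $P(\Phi(s,q))$, where
$$\Phi(s,q)=\Big(\frac{2+5s}{5+8s},\ 1-\frac{27(1+q)}{(5+8s)^3}\Big).$$
The map $\Phi$ fixes $(\frac12,\frac{13}{14})$. Its Jacobian there is triangular, with diagonal entries $\frac19$ and $-\frac1{27}$. Hence, in a suitable norm, $\Phi$ maps every small closed ball $B$ about the fixed point into the concentric ball of half the radius.

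Put $y^*=P(\frac12,\frac{13}{14})$. The arc from $-y^*$ to $y^*$ is
$$\mathbf 1-y=\big(\tfrac32\xi,\ \tfrac95\xi^2,\ \tfrac{27}{14}\xi^3\big),\qquad\tfrac13\le\xi\le1.$$
It lies in $(-1,1)^3$ and passes through $y_1$ at $\xi=\frac23$. It misses $\mathbb R\mathbf 1$, because its first two coordinates agree only at $\xi=\frac56$ and its last two only at $\xi=\frac{14}{15}$.

Under $\dot y=H(u\mathbf 1-y)$ we have $\dot\chi=2u+8y_{(1)}-10y_{(2)}$, which equals $2u-4$ at $y^*$. Fix $B$ so small that two conditions hold. First, the arcs starting in $-P(B)$ form a compact set $K\subset(-1,1)^3\setminus\mathbb R\mathbf 1$. Second, for all $|u|\le1$ we have $\dot\chi\le-1$ near $P(B)$, and hence $\dot\chi\ge1$ near $-P(B)$.

**The perturbed sequence.** It suffices to treat a finite sequence, which we extend forever with $h_t=\omega$, $e_t=0$ and $u_t=\operatorname{sign}\chi(y_t)$. For small $\omega$ it stays in $[-2,2]^3$. Interpolate it linearly, giving step $t$ duration $h_t$. The resulting path satisfies $\dot y=H(u\mathbf 1-y)+O(\omega)$, with $u=\operatorname{sign}\chi(y)$ whenever $|\chi(y)|\ge C\omega$, for an absolute $C$.

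Suppose the path is at $-P(s,q)$ with $(s,q)\in B$. All constants below are uniform over $B$. Since $\dot\chi\ge\frac12$ nearby, the path reaches $\chi=2C\omega$ in time $O(\omega)$. Until $\chi$ next equals $C\omega$ we have $u=1$, so the path stays within $O(\omega)$ of the ideal solution.

The two zeros of (4) are simple, and (4) is positive between them and negative afterwards. The return to $C\omega$ therefore occurs within time $O(\omega)$ of one of these zeros. It cannot occur near the first, where $\dot\chi\ge\frac12$. Near the second we have $\dot\chi\le-\frac12$, so the path reaches $\chi=0$ after a further time $O(\omega)$. It arrives within $O(\omega)$ of $P(\Phi(s,q))$, and hence in $P(B)$ if $\omega$ is small.

The same argument takes the initial segment from $y_1$ to $P(B)$. The dynamics are symmetric under $(y,u)\mapsto(-y,-u)$. By induction the path stays within $O(\omega)$ of $K\cup(-K)$, which proves the lemma. ∎

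Put $Q(y)=\frac12y^\top Hy$, $\ell(y)=\mathbf 1^\top Hy$ and $\bar y=\frac16\ell(y)\mathbf 1$. For the points of Lemma 5, we have $\bar y_t\in(-1,1)^3$ and
$$\ell(\bar y_t)=\ell(y_t),\qquad Q(y_t)-Q(\bar y_t)=Q(y_t-\bar y_t)\ge\rho^2/2.\tag{5}$$

## C OMITTED PROOFS

### C.1 PROOF OF THEOREM 1

*Proof.* We have $z_{t+1}=(1-\eta_t\delta)z_t-\eta_t\sigma_t$ with $|\sigma_t|\le1$ and $\sigma_tz_t\ge0$. Hence $|z_t|\le\delta^3$ for all $t$.

Suppose $y_t\in(-1,1)^3$ and $\chi(y_t)\ge2\delta$. Only the third piece of $f^1$ is active, so $r_t\le\|g_t^1\|=O(\delta)$. The third piece of $f^2$ is inactive, so the $z$-component of $g_t^2$ has magnitude at least 1. It follows that $\lambda_t^2=O(\delta)$. Symmetrically, $\lambda_t^1=O(\delta)$ when $\chi(y_t)\le-2\delta$.

In every case, the $y$-component of $d_t$ is
$$\delta H\big(y_t-(\lambda_t^1-\lambda_t^2)\mathbf 1\big)+O(\delta^2).$$
Thus Lemma 5 applies inductively to each initial segment, with $h_t=\eta_t\delta$ and $e_t=O(\delta)$. By (5), replacing $y_t$ by $\bar y_t$ lowers both objectives by at least $\delta\rho^2/2-O(\delta^2)\ge\delta\rho^2/4$. ∎

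### C.2 PROOF OF THEOREM 2

Let $p=(\lambda_0^1+\lambda_0^2)/2$.

*Proof of (a).* Suppose weight $j$ increases to $w$ at round $t$, and let $i$ be a weight that decreases. From $r_t^2\le w\langle g_t^j,d_t\rangle+(1-w)r_t$ we obtain
$$\langle g_t^i-g_t^j,d_t\rangle\le\beta r_t,\qquad\beta=\min\{2,(1-r_t)/w\}.$$
Since $r_t\le1-\beta w$, Lemma 3(c) gives $\psi(p)\le\alpha\le\psi(w)$. As $\psi$ is strictly decreasing, $w\le p$. So a weight can only increase to a value of at most $p$.

Suppose only weight 1 has increased so far. It has gained at most $p-\lambda_0^1$, so every other weight is still at least $\lambda_0^2-(p-\lambda_0^1)=p$ and cannot increase next. By induction, only weight 1 ever increases. The total movement is at most $2(p-\lambda_0^1)=\lambda_0^2-\lambda_0^1$.

If $\eta\le1$, apply Lemma 4 to blocks of length $\lceil\eta^{-2}\rceil$. This gives regret $O(\eta T+(1+V)/\eta^2)$, as required. If $\eta>1$, use $R_{\rm MOD}(T)\le T$. ∎

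*Proof of (b).* Replacing $f(x)$ by $f(Dx)/D$ preserves subgradients and divides distances, step sizes and gaps by $D$. So any bounded domain will do. Assume first that $\alpha>0$.

**Construction.** For $\theta\in(p,2p)$ and $\kappa>0$, define
$$A(\beta,w)=\beta\big(1-\kappa(1-2p)-\beta w\big).$$
Let $b$ maximize $A(\cdot,\theta)$ on $[0,2]$, and let $\alpha'$ be the maximum. As $\theta\downarrow p$ and $\kappa\downarrow0$, we have $\alpha'\to\alpha^*$. Fix $\theta$ and $\kappa$ with $\alpha'>\max\{\alpha,4\kappa\}$.

We build an instance for the parameter $\alpha'$ whose subgradients have norm at most $1+O(\delta)$. Multiplying the losses by $\sqrt{\alpha/\alpha'}<1$, and dividing the step size by the same factor, gives the same run for the parameter $\alpha$. For small $\delta$, the subgradients then have norm at most 1. Constants below do not depend on $\delta$ or on $\eta\le\delta^3$.

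Let $S$ vanish on $(-\infty,0]$ and satisfy $S'(s)=\min\{s/\delta^3,1\}$ for $s\ge0$. With $N=1/(2\theta-2p)$, set
$$f^{1,2}=\delta(Q\mp N\ell)(y)+z+bS\big(\pm\delta^2\chi(y)-z\big),\qquad f^k=\delta Q(y)+(1-\kappa)z\quad(k\ge3).\tag{6}$$
These functions are convex and have Lipschitz gradients. Start at $(y_1,0)$, with $y_1$ as in Lemma 5.

**The solver.** Consider a round with $y\in[-1,1]^3$ and $z\ge0$. The $y$-gradients are $O(\delta)$. The $z$-derivatives are $1-\beta_1$, $1-\beta_2$ and $1-\kappa$, where $\beta_1,\beta_2\in[0,b]$ and $\beta_1\beta_2=0$. We describe the case $\beta_2=0$, since the other is symmetric.

Assume that the first two weights sum to $2p$ and that $\lambda_{t-1}^1\le\theta+C\delta^2$, where $C$ is a large constant. Change only these two weights, and call the first one $w$. Then
$$\langle g^2-g^1,J\lambda\rangle=A(\beta_1,w)+O(\delta^2).$$
Let $w^*$ be the least $w\ge\lambda^1_{t-1}$ at which this is at most $\alpha'$.

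- If $\beta_1\le\alpha'/2$, then $w^*=\lambda_{t-1}^1$.
- If $\beta_1>\alpha'/2$, then $A(\beta_1,w)\le\alpha'-\beta_1(w-\theta)$ gives $w^*\le\theta+C\delta^2<2p$.
- If $\beta_1=b$, then $A(b,w)=\alpha'-b(w-\theta)$ also gives $w^*\ge\theta-C\delta^2$.

Let $\lambda$ be the weights at $w^*$, and put $d=J\lambda$ and $a_i=\langle g^i,d\rangle$. The $z$-component of $d$ is at most 1 and at least $\alpha'/b-O(\delta^2)\ge\alpha'/3$. If $\beta_1\le\alpha'/2$, all differences $a_i-a_j$ are less than $\alpha'$. Otherwise $\beta_1>2\kappa$, so $a_1$ is the strict minimum and $a_2$ is the strict maximum. In that case $a_2-a_1\le\alpha'$, with equality if weight was moved.

In both cases the vector with entries $(\max_ja_j+\min_ja_j-2a_i)/\alpha'$ is a subgradient of $\|\cdot\|_1$ at $\lambda-\lambda_{t-1}$. The objective in (2) thus has a subgradient with equal entries at $\lambda$, so $\lambda$ is optimal. It is the only minimizer. Indeed, all minimizers share $d$ by strict convexity, Lemma 3(c) permits at most a transfer from 2 to 1, and $d$ determines its amount.

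At round 1 we have $\chi(y_1)=1$, so $\beta_1=b$, and $\lambda_0^1\le p<\theta$. By induction, the first two weights always sum to $2p$, and from round 1 on both are at most $\theta+C\delta^2$. Put $\tilde u_t=N(\lambda_t^1-\lambda_t^2)$. Then $|\tilde u_t|\le1+O(\delta^2)$, and
$$\tilde u_t=\operatorname{sign}\chi(y_t)+O(\delta^2)\quad\text{if }|\chi(y_t)|\ge2\delta\text{ and }0\le z_t\le\delta^3.\tag{7}$$
The $y$-component of $d_t$ is $\delta H(y_t-\tilde u_t\mathbf 1)+O(\delta^2)$.

**The smooth instance.** Take $\mathcal X=[-1,1]^3\times[0,1]$. The $z$-component of $d_t$ is positive, so the projection keeps $z_t=0$. By (7), Lemma 5 applies inductively with $h_t=\eta\delta$ and $e_t=O(\delta)$. By (5), every gap is at least $\delta\rho^2/4$.

**The instance without projection.** Take $\mathcal X=[-1,1]^4$, and replace each $f^i$ by $f^i(y,z_+)+z_+-z$, where $z_+=\max\{z,0\}$. This is convex, because $f^i+z$ is convex and nondecreasing in $z$. At $z=0$, let the oracle return the limit of the gradients from $z>0$.

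When $z<0$, all $z$-derivatives equal $-1$. The weights then stay fixed by Lemma 3(c), and $z$ increases by $\eta$. Hence $|z_t|\le\eta$, and $z_t$ is never negative twice in a row. Since $y$ moves by $O(\delta^4)$ per round, the conclusion of (7) holds whenever $|\chi(y_t)|\ge3\delta$. Lemma 5 and (5) apply as before, and the projection never acts.

**The remaining cases.** For $\alpha=0$, let objectives $3,\dots,m$ be copies of $f^2$ with the same oracle answers. Theorem 1 gives the instance without projection. For the smooth instance, use $f^1,f^2$ from (6) with $b=N=1$ on $[-1,1]^3\times[0,1]$. The $z$-derivatives are nonnegative, so $z_t=0$, and the argument of C.1 applies. Halving the losses normalizes the subgradients.

Finally, for $\eta>\eta_0$, let every objective be $|x|$ on $[-\frac12,\frac12]$, and start at $\min\{\eta,1\}/2$. The iterates alternate between this point and its negative. Every gap is at least $\min\{\eta_0,1\}/2$, and we decrease $c$ if necessary. ∎

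### C.3 PROOF OF LEMMA 1

*Proof.* A convex function $f$ on $\mathbb R^n$ with 1-Lipschitz gradient satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\tfrac12\|\nabla f(x')-\nabla f(x)\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac12\|x'-x\|^2.\tag{8}$$
Applying this to $\varphi_t$ gives $\frac34r_t^2\le E_t\le r_t^2$. With $\tilde d=\nabla\varphi_t(x_{t+1})$, it also gives
$$E_t\ge2\langle\tilde d,d_t\rangle+4\|\tilde d-d_t\|^2-r_t^2\ge\|\tilde d\|^2.\tag{9}$$

For a vector $e$ with $x_{t+1}-e/4\in\mathcal X$, define
$$M(e)=8\lambda_t^\top\big(F_{t+1}(x_{t+1})-F_{t+1}(x_{t+1}-e/4)\big)-\|e\|^2.$$
Replacing $F_{t+1}$ by $F_t$, and using convexity and (9), we get
$$M(e)\le16v_t+2\langle\tilde d,e\rangle-\|e\|^2\le E_t+16v_t.\tag{10}$$
First take $e=J_{t+1}\lambda_t$, which is allowed by Assumption 2. By (8) and (2), $M(e)\ge\frac34\|e\|^2\ge\frac34r_{t+1}^2$. The hypothesis therefore gives $r_{t+1}^2\le4\alpha$.

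Next take $e=d_{t+1}$, and put $\nu=\lambda_{t+1}-\lambda_t$. By (8),
$$f^i_{t+1}(x_{t+1})-f^i_{t+1}(x_{t+2})=\tfrac14\langle g^i_{t+1},d_{t+1}\rangle-b_i,\qquad0\le b_i\le r_{t+1}^2/32.$$
The negative entries of $\nu$ have total magnitude $\|\nu\|_1/2$. Lemma 3(b) now yields
$$E_{t+1}-M(d_{t+1})=2\langle J_{t+1}\nu,d_{t+1}\rangle-8\sum_i\nu^ib_i\le-\Big(\alpha-\frac{r_{t+1}^2}8\Big)\|\nu\|_1\le-\frac\alpha2\|\nu\|_1.$$
Combine this with (10). ∎

### C.4 PROOF OF LEMMA 2

*Proof.* Lemma 3(a) and (8) give, for every $\lambda\in S_m$,
$$\lambda^\top\big(F_t(x_t)-F_t(x_{t+1})\big)\ge\tfrac7{32}r_t^2-\tfrac\alpha8\|\lambda-\lambda_t\|_1.\tag{11}$$
Take $\lambda=\lambda_s$ and sum over $[s,s']$. The left side is at most $\varphi_s(x_s)-\varphi_s(x_{s'+1})+2V([s,s'])$. By convexity and the diameter bound, every interval therefore satisfies
$$\sum_{t=s}^{s'}\Big(\tfrac7{32}r_t^2-\tfrac\alpha8\|\lambda_t-\lambda_s\|_1\Big)\le r_s+2V([s,s']).\tag{12}$$
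We use this in two stages. If $I$ ends during either stage, there is nothing left to prove.

**First stage.** Suppose $r_s^2>2\alpha$. As long as $r_t^2>\max\{2\alpha,r_s^2/4\}$, each summand in (12) is at least $3r_s^2/128$. The right side is at most $2r_s$, so this lasts $O(1/r_s)$ rounds. Restart at the first round where the condition fails. The starting norms at least halve and exceed $\varepsilon$, so the durations sum to $O(1/\varepsilon)$. We then reach a round with $E_s\le r_s^2\le2\alpha$.

**Second stage.** Since $16V(I)\le\varepsilon^2/16\le\alpha$, Lemma 1 applies inductively to the rest of $I$. For all $s\le t$ in that part,
$$E_t+\tfrac\alpha2\|\lambda_t-\lambda_s\|_1\le E_s+\varepsilon^2/16.\tag{13}$$
Suppose $E_s\ge\varepsilon^2/2$. As long as $E_t\ge\frac34E_s$, (13) gives $\frac\alpha2\|\lambda_t-\lambda_s\|_1\le\frac38E_s$. Each summand in (12) is then at least $\frac{21}{128}E_s-\frac3{32}E_s=\frac9{128}E_s$. The right side is at most $2\sqrt{E_s}$, so the energy drops below $\frac34E_s$ within $O(E_s^{-1/2})$ rounds.

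Another geometric sum shows that the energy falls below $\varepsilon^2/2$ within $O(1/\varepsilon)$ rounds. Afterwards (13) gives $r_t^2\le\frac43\cdot\frac9{16}\varepsilon^2\le\varepsilon^2$. ∎

### C.5 PROOF OF THEOREM 3: THE UPPER BOUND

*Proof.* Write $D_t=\Delta_t(x_t)$. By (1), $D_t\le r_t\le1$. Applying (11) at the vertices of $S_m$ gives
$$D_{t+1}\le D_t-D_t^2/5+\alpha/4+2v_t.$$
Let $W_t=(D_t-2\sqrt\alpha)_+$, which vanishes if $\alpha>1$. If $\alpha\le1$, then $D_t\le W_t+2\sqrt\alpha\le2$. Since $s-s^2/5$ increases on $[0,2]$, we obtain $W_{t+1}\le W_t-W_t^2/5+2v_t$. Hence $\sum_tW_t^2\le5(1+2V)$, and the Cauchy–Schwarz inequality gives
$$D_t\le W_t+2\min\{r_t,\sqrt\alpha\},\qquad\sum_tW_t=O(\sqrt{VT}).\tag{14}$$
This proves the bound with $T\sqrt\alpha$.

For $\varepsilon\le\min\{1,\sqrt\alpha\}$, greedily divide the rounds into at most $1+256V/\varepsilon^2$ intervals with $V(I)\le\varepsilon^2/256$. By Lemma 2, only $O(V/\varepsilon^3)$ rounds have $r_t>\varepsilon$. Integrating this count shows that, for any set $B$ of rounds and any $\varepsilon>0$,
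$$\sum_{t\in B}\min\{r_t,\sqrt\alpha\}\le\varepsilon|B|+O(V/\varepsilon^2).\tag{15}$$
Taking all rounds and $\varepsilon=(V/T)^{1/3}$ proves the bound with $V^{1/3}T^{2/3}$.

For the last bound, suppose first that $0<\alpha\le2$, and use the same partition with $\varepsilon=\alpha/3$. Let $B$ consist of the initial rounds excluded by Lemma 2. Then $|B|=O(V/\alpha^3)$, so by (14) and (15) these rounds contribute $O(\sqrt{VT}+V/\alpha^2)$. In the other rounds $2r_t<\alpha$, and Lemma 3(c) prevents any change of weights. These rounds thus form $O(V/\alpha^2)$ intervals with constant weights. If $\alpha>2$, all rounds form one such interval.

On an interval $I$ with constant weights, (12) gives $\sum_Ir_t^2=O(1+V(I))$. Put $k=1+\lfloor\sqrt{|I|V(I)}\rfloor$, and split $I$ into at most $k$ pieces of length at most $\lceil|I|/k\rceil$. Lemma 4 bounds the regret on $I$ by
$$O\big(1+V(I)+\sqrt{|I|V(I)}\big).$$
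Summing with the Cauchy–Schwarz inequality, and using $1\le V\le T$, gives $O(\sqrt{VT}+V/\alpha^2)$. ∎

### C.6 PROOF OF THEOREM 3: THE LOWER BOUND

*Proof.* In each construction the iterates are uniquely determined, so the losses can be fixed in advance. If $\eta>2$, let all objectives equal $x^2/2$ on $[-\frac12,\frac12]$, with $x_1=\frac12$. The regret is $T/8$, while $\mathcal R\le2T$. From now on let $\eta\le2$.

**The first term.** Put $\varepsilon=\frac18\sqrt{V/T}$, and use phases of length $\lfloor1/(8\varepsilon)\rfloor$. In each phase let all objectives equal $\frac\varepsilon2(x-x^*)^2$ on $[-\frac12,\frac12]$, where $x^*$ is the endpoint farther from the first iterate of the phase. The iterate moves at most $2\varepsilon$ per round, so it stays at distance at least $\frac14$ from $x^*$. The regret is at least $\varepsilon T/32$, and the variability is at most $8\varepsilon^2T\le V$.

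**The second term.** Let $c>0$ be a small constant depending only on $\lambda_0$. If $\alpha>c$, then $V/\alpha^2\le\sqrt{VT}/c^2$ and we are done. For $0<\alpha\le c$, put
$$\varepsilon=c\min\Big\{\sqrt\alpha,\ \Big(\frac VT\Big)^{1/3},\ \frac V{T\alpha^2}\Big\},\qquad\sigma=\varepsilon+\alpha,\qquad\mu=\frac{100\sigma^2}\alpha.$$
Then $\sigma\le2c$ and $\mu\le200(c^2+c)\le\lambda_0^1$. It suffices to force regret $\Omega(\varepsilon T)$.

**The losses.** Let $\mathcal X$ be the ball of radius $\frac12$ about the origin in $\mathbb R^3$, with points $x=(y_{(1)},y_{(2)},z)$. Start at $(0,\frac1{10},0)$. Let $U(x)$ be one quarter of the squared distance to the concentric ball of radius $\frac14$. With $a=(-\frac\varepsilon{10},-\frac{2\varepsilon}{10},\sigma)$ and $s=(1,-1,0,\dots,0)\in\mathbb R^m$, define
$$B_t(x)=\frac\varepsilon2\big(y_{(1)}^2+2y_{(2)}^2\big)+\frac{z^2}{16}+k_t(z)+U(x),\qquad f_t^i=B_t+\frac{s^i-s^\top\lambda_0}\mu\langle a,x\rangle.$$
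Use phases of length $\lceil5/(\eta\varepsilon)\rceil$. Set $k_t=0$, except in the first round of each phase, where
$$k_t(z)=8\zeta^2\sin\frac{z-z_t}{8\zeta}.$$
The number $\zeta$, with $|\zeta|\le65\sigma$, is chosen below, and $k_t=0$ if $\zeta=0$. Note that $k_t'(z_t)=\zeta$, $|k_t''|\le\frac18$ and $|k_t|\le8\zeta^2$.

The functions $U$ and $f_t^i-U$ are convex with $\frac12$-Lipschitz gradients. On $\mathcal X$ we have $\|x-\nabla U(x)\|\le\frac38$, and
$$\|\nabla(f_t^i-U)\|\le\varepsilon+\tfrac1{16}+65\sigma+2\|a\|/\mu\le\tfrac18$$
for small $c$, because $2\|a\|/\mu\le0.022$. So Assumption 2 holds. There are at most $1+\varepsilon T$ phases. The variability is therefore $O((\varepsilon^2+\alpha^2)(1+\varepsilon T))=O(cV)$, which is at most $V$ for small $c$.

**The weights.** Put $u=s^\top(\lambda-\lambda_0)/\mu$. Then $J_t\lambda=\nabla B_t(x_t)+ua$, and the objective in (2) is at least
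$$\|\nabla B_t(x_t)+ua\|^2+100\sigma^2|u-u_{t-1}|.$$
Equality holds exactly when only the first two weights change. Such changes realize every $u\in[-1,1]$, since $\mu\le\lambda_0^1$. The displayed function is strictly convex in $u$. Hence, for $u_{t-1},u^*\in[-1,1]$:

- $u_t=u_{t-1}$ if $|\langle a,\nabla B_t(x_t)+u_{t-1}a\rangle|\le50\sigma^2$;
- $u_t=u^*\ne u_{t-1}$ if $\langle a,\nabla B_t(x_t)+u^*a\rangle=-50\sigma^2\operatorname{sign}(u^*-u_{t-1})$.

We show inductively that $u_t$ can be made $+1$ in odd phases and $-1$ in even phases. We also maintain $|y_{(k)}|\le\frac1{10}$ and $|z|\le202\sigma$, with $|z|\le100\sigma$ at the start of each phase. In this region $U$ vanishes, and
$$y_{(k)}\leftarrow y_{(k)}+k\eta\varepsilon\big(u_t/10-y_{(k)}\big),\qquad k=1,2.\tag{16}$$
This preserves the bounds on $y$. The $y$-coordinates contribute at most $\sigma^2$ in absolute value to the two inner products above.

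At the start of a phase, choose $\zeta$ so that the second condition holds for the desired $u^*$. The $z$-component of $d_t$, which is $z_t/8+\sigma u^*+\zeta$, then has magnitude at most $51\sigma$. Hence $|\zeta|\le65\sigma$ and $|z_{t+1}|\le(100+51\eta)\sigma\le202\sigma$.

In the other rounds the first condition holds, because $1+202/8+1<50$. Then $|z_{t+1}|\le(1-\eta/8)|z_t|+\eta\sigma$. This lowers $|z|$ by at least $11\eta\sigma$ while $|z|\ge100\sigma$, and it preserves $|z|\le100\sigma$. Five rounds restore the latter bound, which completes the induction.

**The gap.** Replace both $y$-coordinates by $(y_{(1)}+2y_{(2)})/3$. This preserves $\langle a,x\rangle$ and lowers every objective by $\frac\varepsilon3(y_{(1)}-y_{(2)})^2$.

Within a phase, put $w_k=|10y_{(k)}-u_t|$, and put $\xi=(1-\eta\varepsilon)^j$ after $j$ steps. By (16), the first phase has $(w_1,w_2)=(\xi,0)$. Every complete phase ends with $w_k\le2e^{-5}<0.02$. The next phase thus starts with $w_k\in[1.98,2]$ and has
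$$w_1-w_2\ge1.98\xi-2\xi^2.$$
So $|y_{(1)}-y_{(2)}|\ge\frac1{40}$ whenever $\xi\in[\frac14,\frac34]$, and in the first phase whenever $\xi\ge\frac14$. These rounds include an initial constant fraction of the first phase and a constant fraction of every complete phase. They therefore number $\Omega(T)$, and each has gap $\Omega(\varepsilon)$. ∎

### C.7 PROOF OF COROLLARY 2

*Proof.* For a fixed loss, (2) and (9) give $r_{t+1}\le\|\tilde d\|\le r_t$. Fix $\varepsilon\in(0,1]$. If $\varepsilon^2\le\alpha$, Lemma 2 gives $r_t\le\varepsilon$ after $O(1/\varepsilon)$ rounds. Otherwise, run the first stage of C.4 with the threshold $2\varepsilon^2$ in place of $2\alpha$. It reaches $r_t\le\sqrt2\,\varepsilon$ within $O(1/\varepsilon)$ rounds, and monotonicity preserves this bound. Hence $r_t=O(1/t)$, and (1) gives $\Delta_t(x_t)\le r_t$. ∎
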